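# A Least-Squares Proof of Stability in Conic Games, with Applications to Production and Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Antón and Puerto proved, by conic strong duality, that a conic production game satisfying the Slater condition has a nonempty core. We give a short, self-contained proof that uses no dual program, no separation theorem, and no balancedness criterion. Among the efficient allocations, take one that minimizes the sum of the squared deficits of the coalitions. If any deficit remained, mixing the coalitions' plans in proportion to their deficits would give the grand coalition more than its optimal value. The argument needs only a convex cone, so the Slater condition plays no role. The stability of Cobb–Douglas, Markowitz, conditional value-at-risk, and entropic value-at-risk games follows directly. We also recover the dual-price allocations, and we correct and shorten the stability criterion for mixed-binary quadratic games.

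## 1. Introduction

When several agents pool their resources in an optimization problem, they must agree on how to share the optimal value. Cooperative game theory asks for a share in the *core*, that is, one that no coalition can improve upon alone. Such shares are known to exist in exchange markets (Shapley and Shubik, 1969), linear production (Owen, 1975; Granot, 1986), network problems (Kalai and Zemel, 1982), and controlled nonlinear programs (Dubey and Shapley, 1984).

Martínez-Antón and Puerto (2026), hereafter [MP], study this question in conic programming. Their central existence result, [MP, Theorem 7], is the model for their production and portfolio theorems. It asserts that *a conic production game has a nonempty core whenever the program of the grand coalition satisfies the Slater condition*.

Two routes to this result are available, and both reduce it to a duality theorem.

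- The route of Owen (1975), taken in [MP], values the resources at optimal dual prices. It needs a zero duality gap and dual attainment, which come from a separation theorem and the Slater condition.
- The route of Shapley and Shubik (1969) checks that balanced mixtures of feasible plans are feasible. It needs no Slater condition, but it leaves the existence of the allocation to the theorem of Bondareva (1963) and Shapley (1967). That theorem rests on linear programming duality or separation. Recent treatments use asset pricing (Cornet and Pintér, 2026) or derive linear duality from covering theorems (Bludov, 2026).

This paper produces the allocation directly. The simplification lies in what the proof depends on. Each reduction above is short once its duality theorem is granted, whereas the three paragraphs of Section 3 are the entire argument. They use two facts of calculus: a continuous function attains its minimum on a compact set, and a derivative vanishes at a minimum.

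The ingredients have precedents. Mixing plans is the idea of Shapley and Shubik (1969), and their route already shows that the Slater condition can be dropped. Least-squares residuals are a classical way of proving theorems of the alternative (Dax, 1997; Contesse et al., 2017), and our proof adapts that device. In cooperative games, least-squares measures of the failure of the core inequalities go back to Spinetto (1974); see also Lehrer (2003) and García-Segador et al. (2026) for related constructions. What we add is the combination: the residuals serve directly as mixing weights, and the one-player coalitions make the existence of a minimizer immediate.

### Contributions and Organization

The main contribution is an **elementary proof** of [MP, Theorem 7], valid for every convex cone (Theorem 1). It has three complements, none of which is used in that proof.

1. The same device recovers the **dual-price allocations** under the Slater condition.
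2. A single argument covers the three **portfolio games** of [MP], with no conic reformulation of the individual risk measures.
3. The two cases of the criterion for **mixed-binary quadratic games** turn out to coincide. That criterion needs two further hypotheses, and we show that it fails without either.

Section 2 fixes the notation. Section 3 proves the main theorem and discusses dual prices. Section 4 treats portfolio selection, Section 5 treats mixed-binary quadratic games, and Section 6 concludes.

## 2. Conic Production Games

A *transferable utility game* is a pair $(N,\nu)$, where $N$ is a finite nonempty set of players and $\nu:2^N\to\mathbb R$. Given numbers or vectors $z_i$, $i\in N$, we write $z(S):=\sum_{i\in S}z_i$.

**Core.** An allocation $z\in\mathbb R^N$ is *efficient* if $z(N)=\nu(N)$. The *core* is

$$\{z\in\mathbb R^N:\ z(N)=\nu(N),\quad z(S)\ge\nu(S)\ \ \forall S\subseteq N\}. \tag{Core}$$

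For cost games the inequalities are reversed. A game is *totally balanced* if all its subgames have a nonempty core.

**Production.** Let $\mathcal K$ be a convex cone containing $0$ in a real vector space $V$. Let $\mathcal A:V\to\mathbb R^m$ be linear, and let $p$ be a linear functional on $V$. Player $i$ owns a bundle $b(i)\in\mathbb R^m$. A plan $x\in\mathcal K$ is *feasible for $S$* if $\mathcal Ax=b(S)$.

**Definition 1** (Conic production game). A game $(N,\nu)$ is a *conic production game* if

$$\nu(S)=\sup\{\langle p,x\rangle:\ \mathcal Ax=b(S),\ x\in\mathcal K\},\qquad S\subseteq N. \tag{CPG}$$

As in [MP], the values of a game are real numbers, so these programs are feasible and bounded. In particular $\nu(\emptyset)=0$, since it is the finite supremum of a linear functional over a cone. Section 3.2 also covers infeasible coalitions. Unlike [MP], we do not require $\mathcal K$ to be closed, to be pointed, or to have interior points, and the suprema need not be attained.

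The *Slater condition* says that some interior point of $\mathcal K$ is feasible for $N$.

## 3. Stability in Production

The *deficit* of a coalition $S$ at an allocation $z$, and the total squared deficit, are

$$d_S(z):=\max\{\nu(S)-z(S),\,0\},\qquad F(z):=\sum_S d_S(z)^2 .$$

Sums over $S$ range over the nonempty coalitions. The function $F$ is continuously differentiable, because $t\mapsto\max\{t,0\}^2$ has derivative $2\max\{t,0\}$. The core consists of the efficient allocations with $F(z)=0$.

**Theorem 1.** *Every conic production game has a nonempty core.*

*Proof.* If $z$ is efficient and $F(z)\le M$, then $z_i\ge\nu(\{i\})-\sqrt M$ for every $i$. The coordinates have a fixed sum, so they are also bounded above. Hence $F$ attains its minimum over the efficient allocations at some $z$. Write $d_S:=d_S(z)$.

A transfer between two players preserves efficiency, so the partial derivatives $\partial F/\partial z_i=-2\sum_{S\ni i}d_S$ are all equal at $z$. Thus $\delta:=\sum_{S\ni i}d_S$ does not depend on $i$. Exchanging the order of summation gives

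$$\sum_S d_S\,b(S)=\delta\,b(N),\qquad \sum_S d_S\,z(S)=\delta\,z(N)=\delta\,\nu(N). \tag{1}$$

Suppose that $F(z)>0$, so that $\delta>0$. If $x_S$ is feasible for $S$, for each $S$, then the mixture $\delta^{-1}\sum_S d_Sx_S$ lies in $\mathcal K$ and is feasible for $N$ by (1). Its profit is therefore at most $\nu(N)$. Take the supremum over the plans $x_S$, and note that $\nu(S)=z(S)+d_S$ whenever $d_S\neq0$. This yields

$$\nu(N)\ \ge\ \frac1\delta\sum_S d_S\,\nu(S)\ =\ \frac1\delta\sum_S d_S\bigl(z(S)+d_S\bigr)\ =\ \nu(N)+\frac{F(z)}{\delta},$$

a contradiction. Hence $F(z)=0$, and $z$ lies in the core. ∎

This proves [MP, Theorem 7]. Every subgame of a conic production game is again one, so we also obtain the following.

**Corollary 2.** *Every conic production game is totally balanced.*

### 3.1. Cobb–Douglas Production Game

Given $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, the Cobb–Douglas game is

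$$\nu(S)=\sup\Bigl\{\prod_j x_j^{\lambda_j}:\ \mathcal Ax=b(S),\ x\ge0\Bigr\}.$$

This is (CPG) with objective $t$ on the power cone $\{(x,t):x\ge0,\ |t|\le\prod_jx_j^{\lambda_j}\}$. Hence [MP, Corollary 9] holds without the Slater condition.

**Example 1** (No efficient dual prices). Take $\lambda=(\frac12,\frac12)$, $\mathcal A=I$, and $b(i)=(1/|N|,0)$, so that $\nu(N)=0$. A dual feasible vector $y$ satisfies $y_1x_1+y_2x_2\ge\sqrt{x_1x_2}$ for all $x\geq 0$, which forces $y_1>0$. Then $\langle y,b(N)\rangle>\nu(N)$. So Theorem 1 covers games in which no dual price vector gives an efficient allocation.

### 3.2. Dual Prices

The proof in [MP] also exhibits a core allocation of the form $z_i=\langle y,b(i)\rangle$, where $y$ solves

$$\text{minimize }\ \langle y,b(N)\rangle\quad\text{subject to}\quad\langle y,\mathcal Ax\rangle\ge\langle p,x\rangle\ \ \forall x\in\mathcal K. \tag{CPG-D}$$

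We recover this additional conclusion by minimizing over prices instead of allocations. In this subsection, coalitions other than $N$ may be infeasible, with value $-\infty$.

**Proposition 3.** *Suppose that the Slater condition holds and $\nu(N)<\infty$. Then (CPG-D) attains its optimal value, which equals $\nu(N)$. For every optimal $y$, the allocation $z_i=\langle y,b(i)\rangle$ lies in the core.*

*Proof.* Let $W$ be the range of $\mathcal A$, and let $H:=\{y\in W:\langle y,b(N)\rangle=\nu(N)\}$. This set is nonempty, because $b(N)\in W$ and $b(N)=0$ forces $\nu(N)=0$. Let $x^\circ$ be a Slater point. Choose $v_1,\dots,v_r$ so that the $\mathcal Av_k$ form a basis of $W$ and $x^\circ\pm v_k\in\mathcal K$. For a finite set $P\subset\mathcal K$ containing these $2r$ points, put

$$d_x(y):=\max\{\langle p,x\rangle-\langle y,\mathcal Ax\rangle,\,0\},\qquad G(y):=\sum_{x\in P}d_x(y)^2 .$$

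On $H$, a bound on $G$ bounds every $\pm\langle y,\mathcal Av_k\rangle$ from below. So $G$ has compact sublevel sets in $H$, and it has a minimizer $y\in H$.

Let $\bar x:=\sum_{x\in P}d_x(y)\,x\in\mathcal K$. The gradient $-2\mathcal A\bar x\in W$ is orthogonal to the directions of $H$, so $\mathcal A\bar x=\delta\,b(N)$ for some $\delta\in\mathbb R$. Consequently,

$$\langle p,\bar x\rangle=\langle y,\mathcal A\bar x\rangle+G(y)=\delta\,\nu(N)+G(y).$$

Fix $t>|\delta|$. If $x$ is feasible for $N$, so is $(\bar x+tx)/(\delta+t)$. Comparing its profit with $\nu(N)$ gives $G(y)\le t\,(\nu(N)-\langle p,x\rangle)$. Taking the infimum over $x$, we get $G(y)=0$.

Thus the zero set $H_P$ of $G$ in $H$ is nonempty and compact. Since $H_P\cap H_{P'}=H_{P\cup P'}$, all these sets have a common point. That point is feasible for (CPG-D) and has value $\nu(N)$.

Finally, any $y$ feasible for (CPG-D) and any $x$ feasible for $S$ satisfy $\langle y,b(S)\rangle=\langle y,\mathcal Ax\rangle\ge\langle p,x\rangle$. Hence $\langle y,b(S)\rangle\ge\nu(S)$ for all $S$, which gives both assertions. ∎

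Proposition 3 is the classical conic strong duality theorem followed by Owen's argument. Its proof shows the extra work that Theorem 1 avoids.

## 4. Stability in Portfolio Selection

Player $i$ has capital $c_i$, the assets have expected returns $\mu\in\mathbb R^m$, and coalition $S$ accepts risk up to $R(S)$. Given a risk measure $\mathcal R$, a *portfolio game* is a game of the form

$$\nu(S)=\sup\Bigl\{\langle\mu,x\rangle:\ \sum_jx_j=c(S),\ \mathcal R(x)\le R(S),\ x\ge0\Bigr\}. \tag{Portfolio}$$

Let $Q$ be a covariance matrix and $0\le\beta<1$. Let $y_t(x)$, linear in $x$, be the return in a scenario of probability $p_t$. The conic programs of [MP] use the risk measures

$$\sqrt{x^\top Qx}, \tag{Markowitz}$$

$$\inf_{\eta\in\mathbb R}\ \Bigl\{\eta+\frac1{1-\beta}\sum_tp_t\max\{y_t(x)-\eta,0\}\Bigr\}, \tag{CVaR}$$

$$\inf_{s>0}\ s\ln\Bigl(\frac1{1-\beta}\sum_tp_t\,e^{y_t(x)/s}\Bigr). \tag{EVaR}$$

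All three are *sublinear*, that is, convex and positively homogeneous. The first is a seminorm. The other two are infima, over an auxiliary variable, of jointly convex and positively homogeneous functions. For (EVaR), that function is the perspective of a log-sum-exp function.

**Theorem 4.** *Let $(N,\nu)$ be a portfolio game with $\mathcal R$ sublinear. Suppose that $R$ is additive, or that $R(S)/|S|\le R(T)/|T|$ whenever $\emptyset\ne S\subseteq T$. Then the game is totally balanced and superadditive.*

*Proof.* Following Granot (1986), we replace $R$ by an additive majorant. Put $r_i:=R(\{i\})$ in the first case and $r_i:=R(N)/|N|$ in the second. Then $r(S)\ge R(S)$ for nonempty $S$, with equality for $S=N$.

Let $\nu'$ be defined by (Portfolio) with thresholds $r(S)$. Its feasible sets are bounded, $\nu'\ge\nu$, and $\nu'(N)=\nu(N)$. Moreover, $\nu'$ is the conic production game with objective $\langle\mu,x\rangle$ and

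$$\mathcal K=\{(x,\rho):x\ge0,\ \mathcal R(x)\le\rho\},\qquad\mathcal A(x,\rho)=\Bigl(\sum_jx_j,\ \rho\Bigr),\qquad b(i)=(c_i,r_i).$$

By Theorem 1 it has a core allocation, which also lies in the core of $\nu$.

The hypotheses pass to subgames, so $\nu$ is totally balanced. For disjoint $S$ and $T$, a core allocation $z$ of the subgame on $S\cup T$ gives $\nu(S\cup T)=z(S)+z(T)\ge\nu(S)+\nu(T)$. ∎

Assumption 1 of [MP] implies the second hypothesis on $R$. Hence Theorem 4 contains [MP, Proposition 11 and Theorems 12, 13, and 16].

## 5. Stability in Mixed-Binary Quadratic Games

The remaining stability result, [MP, Theorem 18], concerns the cost game

$$\nu(S)=\min\{x^\top Qx+2c^\top x:\ Ax\le b(S),\ x\ge0,\ x_j\in\{0,1\}\ \forall j\in B\}.$$

Let $a_k^\top$ be the rows of $A$, and let $\circ$ denote the entrywise product. The associated conic program is

$$\begin{aligned}\nu_{\rm CP}(S):=\inf\quad&\langle Q,X\rangle+2c^\top x\\ \text{s.t.}\quad&Ax\le b(S),\quad a_k^\top Xa_k\le b_k(S)^2\ \ \forall k,\quad X_{jj}=x_j\ \ \forall j\in B,\\&\begin{bmatrix}1&x^\top\\x&X\end{bmatrix}\text{ completely positive.}\end{aligned}\tag{CPP}$$

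Its dual, with the coefficient of $c$ corrected from [MP], is

$$\begin{aligned}\text{maximize}\quad&-\alpha-\langle u,b(S)\rangle-\langle v,b(S)\circ b(S)\rangle\\ \text{s.t.}\quad&2y=2c+A^\top u-\sum_{j\in B}w_je_j,\\&Y=Q+\sum_kv_ka_ka_k^\top+\sum_{j\in B}w_je_je_j^\top,\\&\begin{bmatrix}\alpha&y^\top\\y&Y\end{bmatrix}\text{ copositive},\quad u,v\ge0.\end{aligned}\tag{COP}$$

Weak duality holds because the two block matrices have a nonnegative inner product.

The proof in [MP] uses $\nu=\nu_{\rm CP}$, taken from [MP, Lemma 17], and it tacitly uses $b(i)\ge0$. We state both as hypotheses. Condition (ii) below is that of [MP] with denominators cleared. The case of one player is trivial.

**Theorem 5.** *Let $|N|\ge2$, $\nu=\nu_{\rm CP}$, and $b(i)\ge0$ for all $i$. Suppose that (CPP) for $N$, written with slack variables, satisfies the Slater condition. Let $(\alpha,u,v,w,y,Y)$ be optimal in (COP) for $N$, and assume one of the following:*

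*(i) $y\ge0$;*

*(ii) $|N|\,(\eta^\top y)^2\le\alpha\,\eta^\top Y\eta$ for all $\eta\ge0$ with $\eta^\top y<0$.*

*Then $\alpha=0$, and $z_i:=-\langle u+v\circ b(N),\,b(i)\rangle$ is a core allocation.*

*Proof.* Condition (i) is the vacuous case of (ii), so assume (ii). Copositivity gives $\alpha\ge0$ and $\eta^\top Y\eta\ge0$ for $\eta\ge0$. For all $\xi\ge0$ and $\eta\ge0$,

$$\frac{\alpha}{|N|}\,\xi^2+2\xi\,\eta^\top y+\eta^\top Y\eta\ge0 .$$

This holds term by term if $\eta^\top y\ge0$. Otherwise it follows from (ii) and the arithmetic–geometric mean inequality. So replacing $\alpha$ by $\alpha/|N|$ preserves feasibility, and optimality forces $\alpha=0$.

The constraints of (COP) do not depend on $S$, and $0\le b(S)\le b(N)$. Hence

$$z(S)\le-\langle u,b(S)\rangle-\langle v,b(S)\circ b(S)\rangle\le\nu(S).$$

For $S=N$ the first inequality is an equality. So is the second, by Proposition 3 applied to (CPP) with slack variables and the objective negated, viewed as a one-player game. ∎

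Since $\alpha=0$, condition (ii) rules out any $\eta\ge0$ with $\eta^\top y<0$. The two conditions are therefore equivalent at a dual optimum.

The next examples, both with $N=\{1,2\}$ and $c=0$, show that neither added hypothesis can be omitted. In particular, [MP, Theorem 18] does not hold as printed.

**Example 2** (The program (CPP) need not be exact). Take one binary variable, $Q=-1$, $A=(1,-1)^\top$, and $b(1)=b(2)=(1,\frac14)$. Every nonempty coalition has cost $-1$, so the core is empty.

For $N$, the point $x=X=\frac18$ is strictly feasible in (CPP). The dual solution with $v=(0,1)$ and all other variables zero has value $-\frac14$. It is optimal, since $x=X=\frac14$ has the same value, and it satisfies (i). Here $\nu_{\rm CP}(N)\ne\nu(N)$. The hypothesis of [MP, Lemma 17] nevertheless holds, because $Ax=b(S)$ has no solution for nonempty $S$.

**Example 3** (Negative endowments). Take two continuous variables, the objective $x_2^2-(x_1-x_2)^2$, and the constraint $x_1-x_2\le b(S)$, with $b(1)=2$ and $b(2)=-1$.

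The objective is nonnegative if $x_1\le x_2$, and at least $-b(S)^2$ otherwise. In (CPP) it is at least $x_2^2-b(S)^2$, and $x_2\ge1$ when $S=\{2\}$. So both programs give

$$\nu(\{1\})=-4,\qquad\nu(\{2\})=0,\qquad\nu(N)=-1,$$

attained at $(2,0)$, $(0,1)$, and $(1,0)$, respectively. The core is empty.

The Slater condition holds for $N$: take an interior completely positive matrix with corner entry $1$, and replace $(x,X)$ by $(\varepsilon x,\varepsilon^2X)$ with $\varepsilon>0$ small. The dual solution $v=1$, $Y=e_2e_2^\top$, $\alpha=u=0$, $y=0$ has value $-1$. It is therefore optimal, and it satisfies (i).

## 6. Conclusion

The stability of conic production games follows from one least-squares problem. At its minimum, the deficits give every player the same total weight, and convexity of the cone then forces them to vanish. The same theorem settles the Cobb–Douglas and portfolio games. Duality and the Slater condition are not needed for existence. They remain useful for computation, since $F$ has exponentially many terms while Proposition 3 requires solving only one conic program.

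**Future research.** It is natural to ask for which cones a core allocation can be computed efficiently when no dual solution attains the value of the grand coalition.

## References

- M. V. Bludov (2026). Linear duality and its nonlinear extension via topological covering theorems. arXiv:2611.24179.
- O. N. Bondareva (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki* 10, 119–139.
- L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot (2017). Least squares solutions of linear inequality systems: a pedestrian approach. *RAIRO Operations Research* 51, 567–575.
- B. Cornet and M. Pintér (2026). On the nonemptiness of the core: connecting cooperative games and asset pricing. arXiv:2611.13189.
- A. Dax (1997). An elementary proof of Farkas' lemma. *SIAM Review* 39, 503–507.
- P. Dubey and L. S. Shapley (1984). Totally balanced games arising from controlled programming problems. *Mathematical Programming* 29, 245–267.
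- P. García-Segador, M. Grabisch, D. Laplace Mermoud, and P. Miranda (2026). On the closest balanced game. arXiv:2601.15318.
- D. Granot (1986). A generalized linear production model: a unifying model. *Mathematical Programming* 34, 212–222.
- E. Kalai and E. Zemel (1982). Generalized network problems yielding totally balanced games. *Operations Research* 30, 998–1008.
- E. Lehrer (2003). Allocation processes in cooperative games. *International Journal of Game Theory* 31, 341–351.
- [MP] M. Martínez-Antón and J. Puerto (2026). Cooperation in conic programming with applications to control, production, and portfolio. arXiv:2607.04499.
- G. Owen (1975). On the core of linear production games. *Mathematical Programming* 9, 358–370.
- L. S. Shapley (1967). On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 453–460.
- L. S. Shapley and M. Shubik (1969). On market games. *Journal of Economic Theory* 1, 9–25.
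- R. Spinetto (1974). The geometry of solution concepts for N-person cooperative games. *Management Science* 20, 1292–1299.
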